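# Tracy–Widom fluctuations for directed polymers: aspect ratio, temperature and tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the directed polymer with general i.i.d. weights in the rectangle $(N,N^\alpha)$ at inverse temperature of order $N^{-\kappa}$, where $0<\alpha\le1$, $0\le\kappa<\frac12-\frac\alpha4$ and $\kappa\ne\frac{1-\alpha}2$. Under an explicit polynomial tail condition, the free energy centered at its limit shape has GUE Tracy–Widom fluctuations. The tail exponent is optimal when $\kappa<2(1-\alpha)$. At fixed temperature, four moments suffice for $\alpha\le3/4$, and five suffice for every $\alpha<1$.

## 1. Introduction

We prove Tracy–Widom universality for directed polymers whose aspect ratio and temperature are powers of the system size. Auffinger, Baik and Corwin [ABC] treated rectangles $(N,N^\alpha)$ at fixed temperature, for $\alpha<3/14$ and weights with four moments. We extend their theorem to all $\alpha<1$ and, apart from one line of parameters, to all higher power-law temperatures at which the fluctuation scale diverges.

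**Definition 1.1.** Let $W_z$, $z\in\mathbb Z^2$, be independent copies of a variable $W$ with mean $0$ and variance $1$. Let $Z(z,z')$ be the sum of $\exp(\beta\sum_{y\in\pi}W_y)$ over up/right paths $\pi$ from $z$ to $z'$. Put $Z_{N,n}=Z((1,1),(N,n))$ and
$$\mathfrak f_{N,n}=\lim_{k\to\infty}k^{-1}\,\mathbb E\log Z_{kN,kn}.$$
The limit is taken at fixed $\beta$ and exists by superadditivity.

**Theorem 1.2.** *Fix $\beta_0>0$, $0<\alpha\le1$ and $0\le\kappa<\frac12-\frac\alpha4$ with $\kappa\neq\frac{1-\alpha}2$. Let $n=\lfloor N^\alpha\rfloor$ and $\beta=\beta_0N^{-\kappa}$, and define $p$ and $\sigma_N$ as follows.*

| Case | Range | $p$ | $\sigma_N$ |
|---|---|---|---|
| I | $\kappa<\frac{1-\alpha}2$ | $\frac{6+4\alpha}{3-\alpha}$ | $\beta N^{1/2}n^{-1/6}$ |
| II | $\frac{1-\alpha}2<\kappa<2(1-\alpha)$ | $\frac{4+\alpha-2\kappa}{2-\alpha-\kappa}$ | $(N+n)(\beta^4/2Nn)^{1/3}$ |
| III | $\kappa\ge2(1-\alpha)$ | $6-\frac{2(1-\alpha)}\kappa$ | $(N+n)(\beta^4/2Nn)^{1/3}$ |

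*(i) In cases I and II assume $\mathbb P(|W|>x)=o(x^{-p})$. In case III assume $\mathbb E|W|^{p'}<\infty$ for some $p'>p$. Then for every $y\in\mathbb R$,*
$$\lim_{N\to\infty}\mathbb P\Big(\frac{\log Z_{N,n}-\mathfrak f_{N,n}}{\sigma_N}\le y\Big)=F_{\rm GUE}(y).\tag{1.1}$$

*(ii) In cases I and II, suppose that $\mathbb P(|W|>x)=O(x^{-p})$ and $\limsup_{x\to\infty}x^p\,\mathbb P(W>x)>0$. Then (1.1) fails, whatever deterministic centering replaces $\mathfrak f_{N,n}$.*

**Remark 1.3.** At fixed temperature, a moment of order $q\in(2,5)$ gives (1.1) for $\alpha\le3(q-2)/(q+4)$. By (ii), it is not enough for any larger $\alpha<1$. Under the hypothesis of [ABC] the threshold is therefore $3/4$. For squares, the theorem covers the whole intermediate disorder range $0<\kappa<1/4$, given more than six moments. We do not treat the line $\kappa=(1-\alpha)/2$, which contains the square at fixed temperature, and we do not claim optimality in case III.

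The study of thin rectangles began with last passage percolation [BS, BM, Su]. With $q$ moments, Bodineau and Martin reached $\alpha<\frac37(1-\frac2q)$. McKeown and Zhang [MZ] obtained the directed landscape in that range, and Groisman, Ramírez, Saglietti and Zaninovich [GRSZ] note that the same range is available for polymers. Bodineau and Martin also explain why a pathwise Brownian coupling is unlikely to work beyond $\alpha=3/4$.

For squares, Alberts, Khanin and Quastel [AKQ] found the KPZ equation at $\kappa=1/4$ and predicted the fluctuation exponents for smaller $\kappa$. Tracy–Widom limits were proved under moment matching, or in part of that range, by Krishnan and Quastel [KQ] and Ransford [Ra]. In cases I and II, our exponent $p$ balances the largest accessible weight against the collective fluctuation, following the heuristic of [BBP, DZy].

We compare the polymer with the directed landscape $\mathcal L$ of Dauvergne, Ortmann and Virág [DOV]. The main point is that, once four normalizing constants are adjusted, a small distance from $\mathcal L$ contracts as the scale grows. Exchanging time slabs against the landscape is an idea of Dauvergne and Zhang [DZ]. Comparing models through densities relative to an invariant measure is due to Quastel and Sarkar [QS]. Our use of the melon for general initial data follows Sarkar and Virág [SV], and the bootstrap of tail bounds is in the spirit of Ganguly and Hegde [GH].

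Write $\mathcal L_t(x,y)=\mathcal L(x,0;y,t)$. Functions $h,g$ take values in $[-\infty,\infty)$ and are bounded above. Their support is the set where they are finite. For a kernel $M$, put $hM(y)=\sup_x(h(x)+M(x,y))$, and define $Mg$, $hMg$ and products of kernels in the same way.

**Definition 1.4.** Let $L=N/n$. A *normalization* is a vector $(a,b,f_0,f_1)$ with $a,b>0$. The kernel of the block of rows $I=(s,t]$, *in units of scale $m$*, is
$$M_I(x,y)=\frac{\log Z\big((\lfloor\xi\rfloor,s+1),(\lfloor\xi'\rfloor,t)\big)-f_0|I|-f_1(\xi'-\xi)}{a\,m^{1/3}},$$
where $\xi=Ls+bm^{2/3}x$ and $\xi'=Lt+bm^{2/3}y$. Set
$$\Delta(m,r)=\sup\big|\mathbb P(hM_Ig\le0)-\mathbb P(h\mathcal L_1g\le0)\big|,$$
the supremum being over $|I|=m$ and over $h,g$ supported in a common interval of length $2r$.

We prove the following two propositions in Section 2. The first is the comparison.

**Proposition 1.5.** *In cases I and II assume $\epsilon:=\limsup x^p\,\mathbb P(|W|>x)<\infty$. In case III assume the hypothesis of Theorem 1.2(i), and put $\epsilon=0$. Fix $\delta\in(0,\frac12)$ and $t>0$, with $t$ sufficiently small in terms of $\delta$ if $\epsilon>0$. Let $m=\lceil tn\rceil$. For large $N$ there is a normalization such that:*

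*(a) $|an^{1/3}/\sigma_N-1|\le\delta$, and $bn^{5/3}\asymp(\sigma_N/\beta)^p$ in cases I and II;*

*(b) $\Delta(k,1)\le\delta$ for $\delta m\le k\le m$;*

*(c) in units of scale $m$, $\mathbb E[M_I(x,y)^-]\le C$ whenever $m/2\le|I|\le m$ and $|x-y|\le1$, and $|\lim_jj^{-1}\mathbb EM_{(0,jm]}(0,0)|\le C$. Here $C$ does not depend on $\delta,t,N$.*

The second describes landscape profiles and is used to prove the first. Let $\mathbf W$ be the $\sigma$-finite law of a two-sided Brownian motion of rate $2$ whose value at $0$ has Lebesgue distribution. A probability law is *$\Lambda$-regular* if its density with respect to $\mathbf W$ is
$$\exp\varphi\big(\inf(h-\chi_1),\dots,\inf(h-\chi_j)\big).$$
Here $j\le\Lambda$, the $\chi_i$ are continuous and tend to $-\infty$ at least linearly, and $\varphi$ is $\Lambda$-Lipschitz for the maximum norm.

**Proposition 1.6.** *There is an absolute constant $C$ such that the following holds for every $J$ and all $R\ge R_0(J)$. If $h$ has nonempty support in $[-R,R]$, then the law of $h\mathcal L_1$ on $[-R,R]$ is within $R^{-J}$, in total variation, of a signed mixture of $R^C$-regular laws. The mixing measure has total variation at most $2$.*

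*Proof of Theorem 1.2.* (i) Take $t$ an integer and $\delta<1/t$. By (b) with $k=n$, the law of $(\log Z_{N,n}-f_0n-f_1N)/an^{1/3}$ is within $\delta+o(1)$ of $F_{\rm GUE}$. By (c),
$$|\mathfrak f_{N,n}-f_0n-f_1N|\le Ct^{-2/3}\sigma_N.$$
Use (a), and let $N\to\infty$ and then $t\to\infty$.

(ii) Take $t$ small and let $X_N$ be the variable in (1.1). Superadditivity gives $\mathbb EX_N\le0$. Concatenating boundedly many blocks and using (c) gives $\mathbb EX_N^-\le C$. Thus $X_N$ is tight, and any valid centering would be $\mathfrak f_{N,n}+O(\sigma_N)$.

Consider the sites $z$ in the middle third of the rows that lie within $bn^{2/3}$ columns of the diagonal. Replace $W_z$ by an independent copy and concatenate blocks through $z$. This gives an event of probability at least $1/2$, independent of $W_z$, on which $X_N\ge\beta W_z/\sigma_N-C$.

Fix a large $y$. By (a), along a subsequence the expected number $\nu$ of these sites with $\beta W_z>y\sigma_N$ is of order $y^{-p}$. Bonferroni's inequality gives $\mathbb P(X_N\ge y-C)\ge\nu/2-\nu^2\ge cy^{-p}$. This is incompatible with the upper tail of $F_{\rm GUE}$. ∎

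## 2. Proofs

Throughout, $R$ is large and $\rho=(\log R)^2$. An event holds *whp* if it fails with probability $O(R^{-J})$ for every $J$. Constants $C$ in exponents are absolute unless they carry a subscript. We suppress integer parts.

We use the following known facts.

**(F1)** The landscape has independent increments and composes by the product above. It is invariant under translation, time reversal, shear and KPZ scaling. The field $\mathcal L_1(x,y)+(x-y)^2$ is stationary with marginal $F_{\rm GUE}$, and its increments over distance $\delta$ are sub-Gaussian with variance $O(\delta)$ [DOV]. Hence, whp, on windows polynomial in $R$ and at polynomially small distances $\delta$,
$$|\mathcal L_1(x,y)+(x-y)^2|\le\rho,\qquad\text{and the increments of this field are at most }\rho\sqrt\delta.\tag{2.1}$$
The first bound holds on the whole plane after adding $\log(2+|x|+|y|)$.

**(F2)** Let $\mathcal B_m$ be last passage across $m$ standard Brownian motions, scaled as in Definition 1.4 with $L=1$ and normalization $(1,2,1,1)$. Then $\mathcal B_m\to\mathcal L_1$ in law, uniformly on compacts [DOV]. Its values are rescaled top GUE eigenvalues, whose tails on the edge scale are at most $Ce^{-ct^{3/2}}$ [LR].

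**(F3)** The melon $A_1>\dots>A_m$ of these motions is a Dyson Brownian motion. It has the Brownian Gibbs property [CH]. The centered increments of its lines are sub-Gaussian with Brownian variance, uniformly in the line and in $m$ [Wu2]. By [DOV, Sections 4–5], passage values from line $m$ to line $1$ are the same in the melon as in the original lines, and
$$A[(x,m)\to(z,k)]=A_k(z)-A^*[(z-x,1)\to_f(z,k)].\tag{2.2}$$
Here $A^*$ is the melon of the lines reversed at $z$, and the last term is a minimum of path weights on lines $1,\dots,k$.

**(F4)** If $h\sim\mathbf W$, then $h'=h\mathcal L_t\sim\mathbf W$, and
$$h(x)=\inf_y\big(h'(y)-\tilde{\mathcal L}_t(x,y)\big)$$
for a copy $\tilde{\mathcal L}_t$ independent of $h'$. For one Brownian line, this is Burke's theorem and reversibility for the Brownian queue [OY]. Iterate over $m$ lines and take a joint subsequential limit; (F2) keeps the optimizers tight. By shear invariance, Brownian increments with any drift are also preserved.

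### 2.1. Proof of Proposition 1.6

Call two functions *$\delta$-close* if the graph of each lies within distance $\delta$ of the hypograph of the other.

**Lemma 2.1.** *If $h,h'$ are supported in $[-R,R]$ and are $R^{-C}$-close, then the laws of $h\mathcal L_1$ and $h'\mathcal L_1$ on $[-R,R]$ are within $1/R$ in total variation.*

*Proof.* By (2.1), after time $1/2$ two $\delta$-close functions differ whp by at most $R^2\sqrt\delta$ on $[-2R,2R]$, and only this window matters afterwards. After enlarging $R$ we may therefore assume $|h-h'|\le\delta=R^{-C}$. Total variation is lower semicontinuous, so we may replace $\mathcal L_1$ by $\mathcal B_m$ with $m$ large.

*Reduction to finitely many lines.* Open the melon at position $-R$, and let $\mathcal A_l$ be its scaled lines, so that $\mathcal A_1=\mathcal B_m(-R,\cdot)$. Reverse at position $R$, and put $k=R^{50}$. With probability $1-o(1/R)$:

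- the top $k+1$ scaled lines of both melons are $0.49$-Hölder on $[-3R,3R]$ with constant $R^2$;
- $\mathcal B_m\ge-R^3$ on $[-R,R]^2$;
- $\mathcal A_k(0)\le-k^{0.6}$, because the expected number of Airy points above $-s$ is $O(s^{3/2})$.

A path on the top $k$ lines in this window then has weight at most $R^3k^{0.51}$ in absolute value. Suppose a melon geodesic between $x,y\in[-R,R]$ uses line $k$ after $y_0=-R-1$. Extend its first part along line $k$ to position $R$ and apply (2.2). This gives $\mathcal B_m(x,y)\le-k^{0.6}+3R^3k^{0.51}$, a contradiction. So $h\mathcal B_m=H_1$ on $[-R,R]$, where
$$H_l(y)=\max_{l\le j\le k}\big(z_j+\mathcal A[(y_0,j)\to(y,l)]\big)$$
and the $z_j$ depend only on the melon before $y_0$. The same holds for $h'$, with $|z_j'-z_j|\le\delta$.

Next, raise line $l$ by $(k+1-l)k^{-3}$ on $[y_0,R+1]$, with linear ramps on the adjacent unit intervals. This preserves nonintersection. On the Hölder event its Cameron–Martin factor is $1+o(1/R)$. Hence, with probability $1-o(1/R)$, the top $k$ gaps are at least $k^{-3}$ on $[y_0,R+1]$.

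*A shift that matches the outputs.* Take a fine mesh of $[y_0,R]$. Define $\zeta$ recursively from $\zeta(y_0)=0$, writing $H'$ for the process built from $z'$ and $\mathcal A+\zeta$. On each mesh interval, $\zeta_l$ has slope $\delta\operatorname{sgn}(H_l-H_l')$, evaluated at the left endpoint. On $[R,R+1]$ it returns linearly to zero.

Along an $H$-geodesic, the increment of $H-H'$ is at most $-\int\dot\zeta$. So this difference decreases at rate $\delta$ whenever it exceeds a quantity that vanishes with the mesh. It starts below $\delta$. The same holds for $H'-H$ along $H'$-geodesics. Therefore $H_1'\to H_1$ uniformly on $[-R,R]$ as the mesh shrinks.

*Cost of the shift.* Condition on everything except the top $k$ lines on $[y_0,R+1]$. The map $\mathcal A\mapsto\mathcal A+\zeta$ is a triangular bijection fixing the endpoints. On the Hölder and gap events it preserves nonintersection, and it multiplies probabilities by
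$$\exp\Big(-\tfrac12\sum_l\int\dot\zeta_l\,d\mathcal A_l-\tfrac14\sum_l\int\dot\zeta_l^2\Big).$$
On these events free bridges avoid each other with probability at least $\exp(-R^{C'})$, since they can stay in tubes of width $k^{-3}/3$ around the given lines. So on $[y_0,R]$ the conditional law is at most $\exp(R^{C''})$ times Wiener measure, with $C''$ independent of $\delta$.

Under Wiener measure the stochastic integral over $[y_0,R]$ is sub-Gaussian with variance $O(kR\delta^2)$. The remaining terms are $O(kR^3\delta)$. If $\delta$ is a sufficiently small power of $1/R$, the shift therefore changes the law by $o(1/R)$, uniformly in the mesh. Lower semicontinuity finishes the proof. ∎

*Proof of Proposition 1.6.* Cut time into $2J$ equal steps and put $R_j=4^jR$. Let $h$ be given at step $j$, supported in $[-R_j,R_j]$, with $\sup h=0$. Take a grid $x_i$ of mesh $\delta^3$ in $[-R_j-1,R_j+1]$, where $\delta=R^{-C}$. Let $z_i$ be the supremum of $h\vee(-R^3)$ within one mesh step of $x_i$. Let $h^*$ have $\mathbf W$-density proportional to
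$$\exp\Big(-R^{C'}\sum_i|h^*(x_i)-z_i|\Big).$$
The Gaussian density of the grid values is log-concave, and its logarithmic gradient near $z$ is polynomial in $R$. So for large $C'$, whp $h^*$ is $\delta$-close to $h\vee(-R^3)$ on the grid interval. Outside that interval it is a Brownian motion started near $-R^3$.

By (2.1), neither the floor $-R^3$ nor this outer part affects later values in $[-R_{j+1},R_{j+1}]$. Also, whp the final profile on $[-R,R]$ depends on the profile at step $j+1$ only through $[-R_{j+1},R_{j+1}]$. Write $\Pi_j(h)$ for the law of the final profile. Lemma 2.1, rescaled, gives
$$\Pi_j(h)=\Pi_j(h^*)+\int\Pi_{j+1}(h')\,\nu_h(dh')+O(R^{-2J}),$$
where the signed measure $\nu_h$ has total variation at most $2/R$. Conditioning on $\tilde{\mathcal L}$ in (F4) shows that $\Pi_j(h^*)$ is a probability mixture of $R^C$-regular laws. Now iterate the identity $2J$ times. The exponents do not depend on $J$, because all rescaled windows are smaller than $R^2$. ∎

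We record the properties of regular laws that we need.

**Lemma 2.2.** *Let $h$ be $\Lambda$-regular and let $\psi$ be supported in $[-\Lambda,\Lambda]$. Suppose that $\Lambda\ge R$, and that $\Lambda$ and $1/\delta$ are at most a fixed power of $R$.*

*(a) On any interval of length $\Lambda^{-2}$, the increments of $h$ have a Wiener density bounded in $L^2$.*

*(b) Given the increments of $h$, the variable $\sup(h+\psi)$ has density at most $\Lambda$.*

*(c) For fixed $C$, whp the set where $h+\psi\ge\sup(h+\psi)-\rho^C\sqrt\delta$ meets at most $\Lambda^4$ intervals $[i\delta,(i+1)\delta]$. The same holds for $-h$.*

*Proof.* The log-density is $\Lambda$-Lipschitz for the supremum norm. Varying the increments on one interval gives (a). Varying the additive constant gives (b).

For (c) it suffices, by (a), to prove a bound $\rho^{C'}$ for Brownian motion on each interval of length $\Lambda^{-2}$. Rescale to $\delta=1$. Up to an error $\rho$, the suprema over unit cells are $S_i+\psi_i$, where $S$ is a Gaussian walk. Fix a level $z$ and a width $w=\rho^{C+2}$, and put $j=\rho w^2$. Comparing Gaussian tails, conditionally on the walk up to time $i-j$, gives
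$$\mathbb P(z-w\le S_i+\psi_i\le z)\le C\,\mathbb P(S_i+\psi_i>z)+e^{-c\rho}.$$
If $z$ has not been exceeded by time $i-j$, the event on the right puts the first exceedance in $(i-j,i]$. Summing over $i$, the expected number of visits to $[z-w,z]$ before exceeding $z$ is at most $Cj$, from any starting point. By the Markov property this number is at most $Cj\rho$ whp. Take a union bound over the polynomially many relevant integers $z$. ∎

### 2.2. Proof of Proposition 1.5

#### 2.2.1. The induction

In case I, the initial normalization is $(\beta\sqrt L,\,2L,\,\beta\sqrt L,\,\beta/\sqrt L)$.

In cases II and III, fix small constants $\eta'\ll\eta$. Let $\hat W$ be $\beta W$ clipped to $[-N^{-\eta},N^{-\eta}]$, and put
$$\omega=\frac{e^{\hat W}}{\mathbb Ee^{\hat W}},\qquad\varsigma^2=\operatorname{Var}\omega\sim\beta^2,\qquad m_c=\frac{L}{\varsigma^4(1+L)^3}.$$
Both $m_c$ and $n/m_c$ grow like positive powers of $N$. Take $a=(2m_c)^{-1/3}$ and $b=2^{1/3}m_c^{-1/6}\sqrt{L(1+L)}$. Choose $f_0,f_1$ so that the numerator of $M_I$ is, up to rounding, $|I|/24m_c$ plus the log-partition function with weights $\omega$ of the walk that steps right with probability $L/(1+L)$.

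In all cases $an^{1/3}\sim\sigma_N$. Later values of $a$ and $b$ will stay within a factor $2$ of the initial ones.

At scale $k$ we will clip $\beta W$ at the level $\mathsf t_k=\sigma_N(k/n)^{1/3}$, except that $\mathsf t_k=N^{-\eta}$ for $k\le N^{\eta'}m_c$ in cases II and III. Fix $Q=10^9$ and $q\in(2,p)$. The errors due to large weights, entropy and the lattice are measured by
$$s_k=bk^{5/3}\,\mathbb E\Big[\Big(1+\frac{|\beta W|}{ak^{1/3}}\Big)^q;\ |\beta W|>\mathsf t_{k/Q}\Big]+\frac{\log N}{ak^{1/3}}+\frac1{bk^{2/3}}.$$
In cases I and II we have $2<p<5$, and the formula for $p$ says exactly that $bn^{5/3}\asymp(\sigma_N/\beta)^p$. In case III we have $p'>5$, and $Lm_c^{3/2}\beta^{p'}$ is a negative power of $N$. It follows that, for some $\gamma>0$,
$$s_k\le\bar s_k:=C(\epsilon+o(1))(k/n)^{(5-p)/3}+N^{-\gamma},\tag{2.3}$$
with the first term omitted in case III. This holds for all $k$ in case I, and for $k\ge N^{\eta'/2}m_c$ otherwise.

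For $c=(c_0,\dots,c_3)$ and a block of $\tau m$ rows in units of scale $m$, set
$$M^c(x,y)=e^{c_2}M(e^{c_3}x,e^{c_3}y)+c_0\tau+c_1(y-x).$$
This is a change of normalization, of *size* $|c|$ at scale $m$. Multiplying $m$ by $t$ multiplies $c_0$ by $t^{2/3}$ and $c_1$ by $t^{1/3}$. The *shear* of $M$ by $w$ is $M(x,y+w\tau)+2w(y-x)+w^2\tau$.

Let $A\ll D$ be large absolute constants. Given $m_0$ and $R$, write
$$K=R^A,\qquad d=R^{-D},\qquad r(k)=R(k/m_0)^{1/D},\qquad\Delta(k)=\Delta(k,r(k)).$$
For the kernel clipped at $\mathsf t_k$, in units of scale $k$, put
$$\Xi=\sup_{|x|\le1,\ y\in\mathbb R}\big(M_I(x,y)+|y|\big),\qquad\Theta=\sup_{|x|,|y|\le1}\big(-M_I(x,y)\big).$$
Let $C_0$ be a large absolute constant. We use two statements.

- $\mathcal E(k)$: we have $\mathbb Ee^\Xi,\mathbb Ee^\Theta\le C_0$ for $k/2\le|I|\le k$, every spatial origin and every shear $|w|\le r(k)$.
- $\mathcal H(m_0,R)$: for $\sqrt d\,m_0\le k\le m_0$, the statement $\mathcal E(k)$ holds and $\Delta(k)\le d(m_0/k)^{1/10}$.

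**Lemma 2.3.** *For each fixed large $R$, $\mathcal H(m_0,R)$ holds for large $N$ in the initial normalization. Here $m_0$ is a large constant in case I, and $m_0=N^{\eta'}m_c$ otherwise.*

**Lemma 2.4.** *Let $R$ be large. Suppose that $\mathcal H(m_0,R)$ holds and that $s_k\le d^{50}$ for $\sqrt d\,m_0\le k\le Km_0$. Then $\mathcal H(Km_0,R^{1+1/D})$ holds after a change of normalization of size at most $\sqrt d$ at scale $Km_0$.*

We prove Lemma 2.4 first, keeping its assumptions through Section 2.2.5. The kernel of a union of two blocks exceeds the product of their kernels by at most a logarithm of the number of columns, divided by the height unit. By the bound on $s_k$, this error is below $d^{40}$ on all windows used.

#### 2.2.2. A priori bounds

A *model* is either the polymer or a landscape $\mathcal L^c$ with $|c|\le d^{0.9}$ at the scales considered. It is *tame at scale $k$* if each block of $k$ rows, in its own units, satisfies the following with probability at least $1-d^{20}$.

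- **(T1)** $M(x,y)\le\rho+d^{10}|x|-2w(y-x)+w^2$ for all $x,y$ and all $|w|\le10r(k)$.
- **(T2)** $M(x,y)\ge-\rho-(y-x)^2$ for $|x|\le d^{-10}$ and $|y-x|\le10r(k)$.
- **(T3)** For $|x|\le d^{-10}$ and $|y-x|\le\rho^3$, keeping only paths that stay within $\rho^7$ of $x$ lowers $M(x,y)$ by at most $d^{20}$.

Landscapes satisfy (T1) and (T2) for all slopes up to $R^3$, by (2.1). We use (T3) only to factorize probabilities $\mathbb P(hMg\le0)$. For a landscape this is done in $\mathcal B_{m'}$, which satisfies (T3) by the next proof without clipping, and then $m'\to\infty$.

**Lemma 2.5.** *Let $Q\sqrt d\,m_0\le k\le Km_0$. Suppose that $\mathcal E(k/Q)$ holds in a normalization within $\sqrt d$ of the current one. Then the polymer is tame at scale $k$. If also $\Delta(j)\le d^{1/4}$ for $k/4\le j\le k$, then $\mathcal E(k)$ holds.*

*Proof.* Fix a shear and use units of scale $k$. Let $M^\circ$ be the kernel clipped at $\mathsf t_{k/Q}$. Cut a block of between $k/4$ and $2k$ rows into blocks covered by $\mathcal E(k/Q)$. Their height and slope units differ from ours by a factor $10^3$. Summing over the cells visited at the junctions, and using a straight concatenation for the lower bound, we get
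$$\mathbb E\exp\Big(100\sup_{|x|\le1,\,y}(M^\circ+10|y|)\Big)+\mathbb Ee^{100\Theta^\circ}\le C.$$

The first supremum may also run over endpoints in any of the first $k$ rows. Indeed, stop at the first row where a given level is exceeded, and continue straight to row $2k$. The continuation is independent of the past, and it costs at most $C$ with probability $1/2$.

Apply this maximal bound forward from the starting cell and backward from each final cell. Let $M(x,y;j)$ denote the contribution of paths whose maximal distance from the origin lies in $[j,j+1)$. We obtain a variable $\Gamma$ with $\mathbb Ee^{40\Gamma}\le C$ such that $M^\circ(x,y;j)\le\Gamma-5j$ for $|x|\le1$ and all $y,j$.

Let $\xi_i$ be the sum of $(|\beta W_z|-\mathsf t_{k/Q})_+/ak^{1/3}$ over the sites of the block with position in $[i,i+1)$. These variables are independent. The quantities $\mathbb P(\xi_i>0)$, $\mathbb E\xi_i$ and, by Rosenthal's inequality, $\mathbb E\xi_i^q$ are all $O(s_k)$.

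Let $M$ be unclipped or clipped at $\mathsf t_k$. Let $\check M$ use the reflections of its weights about those of $M^\circ$. Then
$$M(x,y;j),\ \check M(x,y;j)\le\Gamma-5j+\sum_{|i|\le j+1}\xi_i,\qquad M\ge2M^\circ-\check M.\tag{2.4}$$
The last inequality is convexity in the weights.

By the Hájek–Rényi inequality, $\sum_{|i|\le j}\xi_i\le1+d^{10}j/10$ for all $j$, except with probability $d^{30}$. Whp the variables $\Gamma$ and $\Theta^\circ$ of the starting cell $i$ are at most $(\rho+d^{10}|i|)/10$ for all $i$. Now (2.4) and a union bound over integer shears give (T1)–(T3).

It remains to prove $\mathcal E(k)$. With clipping at $\mathsf t_k$, each site contributes a bounded excess. Hence $\sup_j(\sum_{|i|\le j}\xi_i-j)$, computed with these excesses, has a bounded exponential moment of order $40$. So (2.4) bounds $e^\Xi$ and $e^\Theta$ in $L^2$.

It also shows that paths leaving a large fixed window may be ignored. With probability $1-O(s_k)$, nothing in that window is clipped. The bound on $\Delta$ and uniform integrability therefore give $\mathbb Ee^\Xi\le C_1$, and $\mathbb Ee^{-M^\circ(x,y)}\le C_1$ for fixed $|x|,|y|\le1$. Here $C_1$ depends only on $\mathcal L$.

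Finally, join $x$ and $y$ to a grid of mesh $Q^{-2/3}$ using the first and last $k/Q$ rows. Independence and Jensen's inequality give
$$\mathbb Ee^{\Theta^\circ}\le Q^2C_1(QC_0)^{1/100}.\tag{2.5}$$
This is below $C_0-1$ for large $C_0$, and $\mathbb Ee^\Theta=\mathbb Ee^{\Theta^\circ}+o(1)$. ∎

A function is *gentle* for a block if, in the units of that block, it oscillates by at most $\rho^2$ on every unit interval of its window. The least gentle majorant of $g$ is $\sup_{y'}(g(y')-\rho^2\lceil|y-y'|\rceil)$.

From now on, $m_0\le m\le Km_0$ and $r=r(m)$. If the model is a landscape, we allow any $r\in[R,2R^2]$. Lengths of blocks are measured relative to $m$, and the model is assumed tame at scales between $d^{1/3}m_0$ and $m$.

**Lemma 2.6.** *Consider a product of at most five independent blocks of total length $1$. Suppose that each comes from the model or from $\mathcal L$ and has length at least $d^{1/3}$. Let $I$ be one of them, of length at most $R^{-9}$, and take boundary data supported in $[-r,r]$. Restrict the intermediate positions to windows containing $[-2r,2r]$, and replace the function entering $I$ from the right by its least gentle majorant. With probability $1-d^{15}$, the value changes by at most $d^{15}$.*

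*Proof.* Refine the blocks to a grid with steps between $d^{1/3}$ and $2d^{1/3}$. Assume (T1) and (T2) on every grid interval inside a block. The majorant allows one jump at the end of $I$, at cost $\rho^2\lceil|y-y'|\rceil$. Take a nearly optimal sequence of positions with this jump allowed. Slopes $\pm1$ in (T1) confine it to $|x|\le1/d$.

Suppose its chord over a grid interval of length $t$ has slope $w$, and it deviates from the chord by $z$ at some time. Apply (T1) with slopes $w\pm\sqrt\rho\,t^{-1/3}$ on the two sides of that time, and (T2) along the chord. This gives
$$-w^2t-C\rho t^{1/3}\le-w^2t+C\rho t^{1/3}-4\sqrt\rho\,t^{-1/3}|z|,$$
so $|z|\le C\sqrt\rho\,t^{2/3}$. The case $t=1$ gives the restriction to $[-2r,2r]$.

Now shrink the interval geometrically to $I$. The slopes stay below $2r+C\sqrt\rho\,t^{-1/3}$. So (T1) and (T2) remain applicable, and the jump cost dominates the linear terms used. The displacement across $I$ is then $O(\sqrt\rho)$ in its own units. Crossing directly costs $O(\rho)$, while a jump costs at least $\rho^2$. Hence no jump is used. ∎

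For a block $M$ in its own units, write $V(h,g)=\mathbb P(hMg\le0)-\mathbb P(h\mathcal L_1g\le0)$.

**Lemma 2.7.** *Consider a tame block of $k\ge d^{1/3}m_0$ rows. Let $h,g$ be supported in an interval of length at most $1/d$ on which $g$ is gentle. Then*
$$|V(h,g)|\le\rho^C(\Delta(k)+d^{10})\,\mathcal N+d^{10}.$$
*Here $\mathcal N$ is the number of unit cells on which $\sup(h+g)\ge-\rho^5$, except that $\mathcal N=0$ if $\sup(h+g)>\rho^5$.*

*Proof.* By (T1) and (T2), $|Mg-g|<\rho^5$, and only displacements below $\rho^3$ matter. This settles the case $\mathcal N=0$.

Cut the line into pieces of length $3\rho^7$. Let $E_i$ be the event that starting points in piece $i$ give a value at most $0$, using the restricted kernel of (T3). These events are $1$-dependent. Level shifts of size $d^{20}$ are harmless, by monotonicity and the anticoncentration of $h\mathcal L_1g$ given by Proposition 1.6 and Lemma 2.2(b).

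Define strictly upper triangular matrices by
$$P_{ij}=\mathbb P\Big(\bigcap_{i<l<j}E_l\Big),\qquad G_{ij}=(-1)^{j-i-1}\,\mathbb P\Big(\bigcap_{i<l<j}E_l^c\Big),$$
and define $P',G'$ in the same way for the landscape. Inclusion–exclusion and $1$-dependence give $1+P=(1-G)^{-1}$. Therefore
$$P-P'=(1+P)(G-G')(1+P'),\qquad G-G'=(1-G)(P-P')(1-G').$$
For $j-i\le3\rho$ we have $|P_{ij}-P'_{ij}|\le\Delta(k)+d^{10}$. The second identity then gives $|G_{ij}-G'_{ij}|\le C\rho^2(\Delta(k)+d^{10})$.

We may assume $\Delta(k)\le1/10$. Suppose some $2\rho$ consecutive indices include $\rho$ with $\mathbb P(E_l^c)\ge1/2$. Then both probabilities in $V$ are at most $e^{-c\rho}+d^{15}$. Otherwise all entries of $G$ and $G'$ with $j-i>3\rho$ are at most $e^{-c\rho}$. A shorter entry is negligible unless each of its pieces meets a cell counted by $\mathcal N$. The first identity bounds $|V|$, up to a negligible error, by $\sum|G_{ij}-G_{ij}'|$. The claim follows. ∎

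#### 2.2.3. The first-order expansion

In this subsection we assume
$$\Delta(k)\le\varepsilon(m_0/k)^{1/10}\quad\text{for }d^{1/3}m_0\le k\le m_0,\qquad d^5\le\varepsilon\le d^{1/4}.\tag{2.6}$$

**Lemma 2.8.** *Let $\delta=K^{-C_1}$, where $C_1$ is fixed and $D/A$ is large in terms of $C_1$. Let $h$ be supported in $[-r,r]$, and let $1/2K\le t\le1$. Then $H=hM_{(0,tm]}$ and $H'=h\mathcal L_t$ can be coupled to be $\delta$-close on $[-3r,3r]$ with probability $1-\delta$.*

*Proof.* Normalize $\sup h=0$. Then $H\le2\rho$ except with negligible probability, and $H'$ has polynomial size and Hölder norm on the window. So it suffices to couple the vectors
$$\Big(\sup_y\big(H(y)-K^C|y-y_i|\big)\Big)_i$$
for $H$ and $H'$ to within $K^{-C}$, where $(y_i)$ is a fine grid of $K^C$ points. In this proof the exponents may depend on $C_1$. By Gaussian smoothing and Strassen's theorem, it is enough to compare test functions whose first four derivatives are at most $K^C$.

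Exchange slabs of length about $\ell_2=K^{-C_2}$ one at a time, with the model on the left and $\mathcal L$ on the right. Condition on the function $\tilde h$ entering the slab from the left, and on the evolved cones $g_i$ entering from the right. By (T1) and (T2), positions may be restricted to a window of size $K^C$. By (2.1), the $g_i$ are gentle there if $C_2$ is large.

The increments $\tilde hMg_i-\sup(\tilde h+g_i)$ are at most $\rho^5\ell_2^{1/3}$ in absolute value, outside a negligible event. Their joint distribution function is a probability $\mathbb P(\tilde hMg\le0)$ with $g=\max_i(g_i-z_i)$, and this $g$ is gentle. Lemma 2.7 therefore matches their mixed moments of order at most three, up to $K^C\varepsilon/\ell_2$.

Taylor expansion bounds the total error by $K^C(\ell_2^{1/3}+\varepsilon\ell_2^{-2})$. Choose $C_2$ large, and then $D$. ∎

We now describe the effect of one slab of $m_0$ rows, in its own units. For continuous $h,g$, put $X=h+g$, $Y=h-g$ and $B=\rho^{10}$. Reading from left to right, a *visit* begins when $X$ hits $-B$ and ends when $X$ next hits $-2B$. Write $\tau$ for its duration and $y$ for its $Y$-increment. A visit is *admissible* if $\tau\le B^3$, $X\le B$ throughout, and $h,g$ are gentle on it.

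For an admissible visit $e$, translated to begin at $0$, let $u(e)=\mathbb P(h_eMg_e\le0)$, where $h_e,g_e$ are the restrictions to $e$. Set $u(e)=0$ otherwise. Define $u_0$ in the same way for $\mathcal L_1$, and let $v=u-u_0$. Then $\|v\|_\infty\le\Delta(m_0)$.

Suppose that $h,g$ are gentle on a window of length at most $d^{-8}$ whose endpoints lie outside visits. Suppose also that every visit staying below $B$ is admissible. Then
$$\mathbb P(hMg\le0)=\prod_eu(e)+O(d^{10}).\tag{2.7}$$
Indeed, only starting points with $X\ge-\rho^5$ matter. They lie at distance more than $2\rho^7$ from the ends of their visits, so (T3) makes different visits independent. If $X$ exceeds $B$, both sides are negligible.

For the polymer, (2.7) is understood as two inequalities with level shifts $\pm d^{19}$. These shifts absorb (T3) and the translation of a visit by a fraction of a column, since our $h,g$ will have Brownian modulus.

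Let $\ell=m_0/m\le\theta\le R^{-10}$ and $S=2r\ell^{-2/3}$. For any bounded $v$ that vanishes on inadmissible visits, define
$$\mathcal V_v=\mathbf 1\{X(\pm S)<-2B\}\sum_ev(e)\prod_{e'\ne e}u_0(e').$$
The product runs over visits in $[-S,S]$, and the sum over those that begin in $[-3S/4,3S/4]$. Admissible visits last at least one unit, so $|\mathcal V_v|\le2S\|v\|_\infty$.

Cut the $m$ rows into two end blocks, with lengths in $[\theta,3\theta]$, and slabs $[t,t+\ell]$. Put
$$\mathcal T_{h,g}(v)=\sum_{\text{slabs}}\mathbb E\,\mathcal V_v\big(h\mathcal L_t,\ \mathcal L_{1-t-\ell}\,g\big),$$
where the two profiles are independent and are written in slab units. This linear functional does not depend on the model.

**Lemma 2.9.** *Assume (2.6). For a block of $m$ rows and $h,g$ supported in $[-r,r]$:*

*(a) $|V(h,g)|\le(Rm/m_0)^C\varepsilon$.*

*(b) If $\ell\le\theta\le R^{-10}$ and $\Delta(k)\le\varepsilon'$ for $\theta m\le k\le3\theta m$, then*
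$$V(h,g)=\mathcal T_{h,g}(v)+O\big(R^C\theta^{1/3}\varepsilon'+\varepsilon/K\big).$$

*Proof.* Add to $g$ an independent constant, uniform on $[0,d^6]$. Pathwise errors of size $d^{15}$ then change probabilities by at most $d^9$. At the end, monotonicity and Lemma 2.2(b) remove the constant at cost $R^Cd^6$.

Exchange blocks one at a time, keeping the model on the left and $\mathcal L$ on the right. By Lemma 2.6, each exchange is governed by Lemma 2.7. For (a), use blocks of about $R^{-10}m_0$ rows and bound $\mathcal N$ by the width of the window.

For (b) we need a better bound on $\mathcal N$. Suppose the exchanged block has length $t$. Suppose one adjacent function is a landscape profile run for time at least $t'$, or is coupled to one by Lemma 2.8 with $\delta$ small enough. The other adjacent function is independent of it. Proposition 1.6 and Lemma 2.2(b),(c) then give
$$\mathbb E\mathcal N\le(R/t')^C\,t^{1/3}.\tag{2.8}$$
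For the end blocks we have $t'\ge1/2$, so they cost $R^C\theta^{1/3}\varepsilon'$.

Now consider a slab $[t,t+\ell]$. In both hybrids being compared, first replace the model by $\mathcal L$ on the buffer $[t-\ell_1,t]$, where $\ell_1=K^{-C_3}$. By (2.6) and (2.8), this costs $K^C\varepsilon\ell_1^{1/3-1/10}$, which is at most $\varepsilon K^{-2}$ for large $C_3$.

Apply Lemma 2.8 at time $t-\ell_1$ and Lemma 2.1 across the buffer. The profile entering the slab is now within $K^{-5}$ of $h\mathcal L_t$ in total variation on $[-2r,2r]$. The function entering from the right is gentle whp. So, by Lemma 2.7, the conditional effect of the slab is at most $K^2\varepsilon$ whatever enters from the left. We may thus replace the left profile by $h\mathcal L_t$ at cost $\varepsilon K^{-3}$.

By (2.1), whp $X$ lies more than $3B$ below its maximum outside $[-3S/4,3S/4]$. Apply (2.7) and expand the difference of the two products to first order. The remainder is $O(S^2\varepsilon^2)$. Summing over at most $K$ slabs proves (b). ∎

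#### 2.2.4. The linear estimate

Let $\mathbb E_\mu$ denote expectation over one visit when $h$ and $g$ are independent rate-$2$ Brownian motions with drifts $\mu$ and $-\mu$. Put
$$\phi_0=\mathbb E_0[v],\qquad\phi_1=\mathbb E_0[vy],\qquad\phi_2=\mathbb E_0[vy^2],\qquad\phi_3=\mathbb E_0[v\tau].$$
The next lemma says that only these four numbers survive at large scales.

**Lemma 2.10.** *We have*
$$|\mathcal T_{h,g}(v)|\le(R/\theta)^C\Big(\ell^{-2/3}(|\phi_0|+|\phi_1|)+|\phi_2|+|\phi_3|+\ell^{1/3}\|v\|_\infty\Big).$$

*Proof.* Normalize $\|v\|_\infty=1$. By Proposition 1.6, we may take the two profiles, now called $h$ and $g$, to be independent and $\Lambda$-regular with $\Lambda=(R/\theta)^C$. Let $F$ be their joint density with respect to $\mathbf W\otimes\mathbf W$. In slab units, $\log F$ is $\lambda$-Lipschitz in each profile, where $\lambda=\Lambda\ell^{1/3}$. Put
$$\mathsf e(t)=|\phi_0|+|\phi_1|+(|\phi_2|+|\phi_3|)t^{-1}+t^{-3/2}.$$
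There are at most $1/\ell$ slabs, so it suffices to prove
$$|\mathbb E\mathcal V_v|\le\Lambda^C\lambda\,\mathsf e(\lambda^{-2}).\tag{2.9}$$
This is trivial unless $\lambda\le1/\Lambda$, which we assume.

By Lemma 2.2(a), whp the following holds on every interval of length $t\in[1,\lambda^{-2}]$ in the window: $h$ and $g$ oscillate by at most $\rho\sqrt t$, and $X$ oscillates by at least $\sqrt t/\rho$. Call this event $\Omega$.

*Telescoping the density.* Consider one term of $\mathcal V_v$, whose marked visit begins at the stopping time $x$. Let $x_j$ be the next time $X$ hits $-B-2^jB$, and put $t_j=4^jB^2$. We use $0\le j\le j_*$, where $t_{j_*}\asymp\lambda^{-2}\rho^{-10}$. On $\Omega\cap\{\sup X\le B\}$ we have $x_j-x\le C\rho^2t_j$. So we may insert the indicator of $x_{j_*}\le x+\lambda^{-2}$.

Let $F_j$ be $F$ evaluated after interpolating $h$ and $g$ linearly on $[x,x_j]$. Write
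$$F=(F-F_0)+\sum_{j<j_*}(F_j-F_{j+1})+F_{j_*}.\tag{2.10}$$
Lemma 2.2(a) bounds $F_j/F$ in $L^2$ by $\Lambda^C$. Hence the complement of any whp event is negligible in every term.

*Averaging the marked visit.* For $j\ge1$, consider the last descent from $-2B$ to $-B-2^jB$. Its *final piece* starts when this descent first hits $-B-2^{j-1}B$. Under Wiener measure, four parts of the path have independent increments: the marked visit, the stretch up to the final piece, the final piece, and the future.

The duration of the final piece is distributed as the exit time of Brownian motion from a symmetric interval. Let $k_j$ be the joint density of this duration and the $Y$-increment. It is a parabolic rescaling, by $t_j$, of a fixed smooth density. At the arguments allowed by $\Omega$, the derivatives of that fixed density up to order three are at most $\rho^C$ times the density.

Consider the term of (2.10) with index $j$. Apart from $v(e)$, its integrand depends on the marked visit and the final piece only through their total duration and total $Y$-increment. We may therefore replace $v(e)$ by $\mathbf 1\{e\text{ admissible}\}\varrho_j$, where
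$$\varrho_j(s,z)=\frac{\mathbb E_0[v\,k_j(s-\tau,z-y)]}{\mathbb E_0[\mathbf 1\{e\text{ admissible}\}\,k_j(s-\tau,z-y)]}$$
is evaluated at these totals. We always have $|\varrho_j|\le1$. A visit is admissible with probability $2/3-o(1)$, and then $\tau,|y|\le\rho^C$. Expand $k_j$ to first order in $\tau$ and to second order in $y$. On $\Omega$ this gives
$$|\varrho_j|\le\rho^C\mathsf e(t_j).\tag{2.11}$$
When $t_j\le\rho^C$, and for the term $F-F_0$, the trivial bound $1$ already has this form.

*Bounding the differences.* Let $t=C\rho^2t_{j+1}$. Cover the window by overlapping intervals $U$ of length $2t$, so that one of them contains $[x,x_{j+1}]$. Let $A_U$ be the event that one of the functions $h-\chi_i$ or $g-\chi_i'$ in the definition of $F$ comes within $4\rho\sqrt t$ of its infimum on $U$. On $\Omega$,
$$|F_j-F_{j+1}|\le C\rho\lambda\sqrt t\;F\,\mathbf 1_{A_U}.$$

The integrand vanishes unless $|\sup X|\le B$ and the event $E_U=\{\sup X\le\sup_UX+2B\}$ occurs. Both $A_U$ and $E_U$ depend only on increments. So by Lemma 2.2(b), the condition $|\sup X|\le B$ contributes a factor $2B\lambda$.

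Condition on $h$ and $g$ outside the two intervals of length $(\lambda\rho)^{-2}$ adjacent to $U$. Up to negligible events, the conditional law is within a constant factor of independent Brownian bridges. The event $A_U$ is increasing in these bridges, and $E_U$ is decreasing. Bridges have nonnegative covariances, so the two events are negatively correlated [Pi].

On $E_U$, each of the two bridges for $X$ stays below its value at the adjacent end of $U$ plus $\rho^C\sqrt t$. By the reflection principle, each does so with probability at most $\rho^C\lambda\sqrt t$. Hence, up to a negligible error,
$$\mathbb P(A_U\cap E_U)\le\rho^C\lambda^2t\,\mathbb P(A_U).$$
Lemma 2.2(c) gives $\sum_U\mathbb P(A_U)\le\Lambda^C$. It also bounds the number of visits by $\Lambda^C$ when $\sup X\le B$.

Combining these bounds with (2.11), term $j$ of (2.10) contributes at most
$$\Lambda^C\lambda\,(\lambda^2t_j)^{3/2}\,\mathsf e(t_j)\le\Lambda^C\lambda\,\mathsf e(\lambda^{-2}).$$
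The term $F-F_0$ is treated in the same way. The term $F_{j_*}$ contributes at most $\Lambda^C\lambda\,\mathsf e(t_{j_*})$. Since $j_*\le\rho$, (2.9) follows. ∎

#### 2.2.5. Adjusting the normalization

**Lemma 2.11.** *Suppose that (2.6) holds with $d\le\varepsilon\le R^Cd$. There are $c_0,c_1=O(\rho^C\varepsilon)$ at scale $m_0$ such that $M^{(c_0,c_1,0,0)}$ satisfies $|\phi_0|+|\phi_1|\le R^C\varepsilon/K$. This change increases $\Delta(k)$, for $k\le m_0$, by at most $R^C\varepsilon$.*

*Proof.* Put $\bar u=\mathbb E_\mu u\le2/3$ and $\mathsf c_M(\mu)=B-B\bar u/(1-\bar u)$. Let $\iota=d^3$. Start Brownian motions $h,g$ at $0$, with drifts $\mu-2\iota$ and $-\mu$, where $|\mu|\le1$. Restrict $h$ to $[0,d^{-7}]$.

The process $X$ ever rises by $z$ with probability $e^{-\iota z}$. Sum (2.7) over successive visits. For $2B\le t\le d^{-4}$ we get, up to an additive error $O(d^{10})$,
$$\mathbb P(hMg>t)=\frac{e^{-\iota(t-B)}(1-\bar u)}{1-\bar ue^{-\iota B}}\big(1+O(\rho^C\iota^2)\big)=e^{-\iota t}\big(1+\iota\,\mathsf c_M(\mu)+O(\rho^C\iota^2)\big).$$
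Hence adding $c_0+c_1(y-x)$ to $M$ turns $\mathsf c_M(\mu)$ into $c_0+\mathsf c_M(\mu-c_1)+O(d^2)$.

Integrating in $t$ gives $\mathbb E[hMg]=1/\iota+\mathsf c_M(\mu)+O(d^2)$ for $M=\mathcal L_1$. By (F4), $\mathcal L_1g$ has the same increments as $g$ in law, so this expectation is also $1/\iota+\mathbb E[\mathcal L_1g(0)]+O(d^2)$. Shear invariance now yields
$$\mathsf c_{\mathcal L}(\mu)=\mathsf c_{\mathcal L}(0)+\mu^2/4+O(d^2).$$

The Girsanov density of a visit is $\exp(\mu y/2-\mu^2\tau/2)$. So $\psi=\mathsf c_M-\mathsf c_{\mathcal L}$ and its derivative are $O(\rho^C\varepsilon)$. Take $c_0=-\psi(0)$ and $c_1=2K(\psi(1/K)-\psi(0))$. For the new model, $\mathbb E_0v$ and $\mathbb E_{1/K}v$ are $O(\rho^C\varepsilon^2)$. Expanding the Girsanov density gives the bound on $\phi_1$. The last assertion follows from Proposition 1.6 and Lemma 2.2(b). ∎

Let $\Psi_c(h,g)=\mathbb P(h\mathcal L_1^cg\le0)-\mathbb P(h\mathcal L_1g\le0)$. The laws of $\mathcal L_1^c(0,y)$ for $y=0,\pm1$ are explicit affine images of $F_{\rm GUE}$. They show that, on any window containing $[-1,1]$,
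$$\sup|\Psi_c|\ge|c|/C\qquad\text{for small }c.\tag{2.12}$$

**Lemma 2.12.** *Let $|c|\le d^{0.9}$, and consider data supported in $[-R^2,R^2]$. Then $|\Psi_c|\le R^C|c|+d^4$. Moreover, if $A$ is large in terms of $J$, there is a linear map $\dot\Psi$ with $|\Psi_c-\dot\Psi c|\le R^{C-J}(|c|+d)$.*

*Proof.* Let $\varepsilon$ be the larger of $d^5$ and the distance between $\mathcal L^c$ and $\mathcal L$ on such windows, over all scales up to the present one. By (2.1) and anticoncentration, $\varepsilon\le d^{1/4}$.

Apply Lemma 2.9(b) with $\ell=\theta=R^{-C_J}$. The main term is a sum of expectations of bounded functions of landscape profiles. By Lemma 2.1, therefore,
$$|\Psi_c(h,g)-\Psi_c(h',g')|\le R^{-J}\varepsilon\tag{2.13}$$
whenever the data are $R^{-C_J'}$-close.

A change of normalization $c'$ acts on the data by a map $T_{c'}$ made of dilations and affine additions. Writing $c'*c$ for the composed change, we have
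$$\Psi_{c'*c}=\Psi_{c'}+\Psi_c\circ T_{c'}.$$
By (2.1) we may assume that the finite values of the data are $O(R^5)$. Then (2.13) applies to $T_{c'}$ when $|c'|\le R^{-C_J''}$.

For a pure dilation $c$, take $J=1$. We get $\Psi_{jc}=j\Psi_c+O(j\varepsilon/R)$ for $j|c|\le R^{-C}$. By scale invariance, $\varepsilon=\max(\sup|\Psi_c|,d^5)$. Since $|\Psi_{jc}|\le1$, the first claim follows for dilations. The components $c_0,c_1$ are covered by anticoncentration.

For the second claim, write $c$, up to $O(|c|^2+d^2)$, as a product of $O(|c|/d^2)$ factors $\pm d^2e_i$. Apply (2.13) to each factor, and put $\dot\Psi e_i=d^{-2}\Psi_{d^2e_i}$. ∎

*Proof of Lemma 2.4.* Consider three models: the polymer $M^1$, and the dilated landscapes $M^2=\mathcal L^{de_2}$ and $M^3=\mathcal L^{de_3}$. By Lemma 2.12, all three satisfy (2.6) with $\varepsilon=R^Cd$. Adjust each by Lemma 2.11, and let $v^i$ be the resulting functions of a visit.

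*The distance grows by at most $R^C$.* We claim that each model satisfies
$$\Delta(m)\le R^Cd\qquad\text{for }m_0\le m\le Km_0,\tag{2.14}$$
with $C$ independent of $A$ and $D$. Fix $\theta=R^{-C}$ so small that the coefficient of $\varepsilon'$ in Lemma 2.9(b) is at most $1/2$. For $m\le m_0/\theta$, use Lemma 2.9(a). For larger $m$, Lemmas 2.9(b), 2.10 and 2.11 give
$$\Delta(m)\le\tfrac12\max_{m_0\le k<m}\Delta(k)+R^Cd.$$
The claim follows by induction on $m$. At each step, Lemma 2.5 supplies tameness at scale $m$ from the conclusions at smaller scales.

For $i=2,3$ the adjusted models have the form $\mathcal L^{c^i}$. By (2.12) and (2.14), $|c^i|\le R^Cd$ at all scales up to $Km_0$.

*Contraction.* Choose $t_1,t_2,t_3$ with $\max|t_i|=1$ such that $\phi_2$ and $\phi_3$ vanish for $\sum t_iv^i$. Let $\sqrt K\,m_0\le m\le Km_0$, and now take $\theta=R^{-3J}$. Lemmas 2.9(b) and 2.10, with (2.14), give
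$$\Big|\sum_it_iV^i\Big|\le\big(R^{C-J}+R^{CJ}K^{-1/6}\big)d.$$
Take $A$ large in terms of $J$, and put $c=t_2c^2+t_3c^3$. By Lemma 2.12,
$$|t_1V^1+\Psi_c|\le R^{C-J}d.$$
Now $|c|\ge d\max(|t_2|,|t_3|)$. So (2.12) and (2.14) force $|t_1|\ge R^{-C}$ once $J$ is large. With $c^*=-c/t_1$, another use of Lemma 2.12 gives
$$|V^1-\Psi_{c^*}|\le R^{C-J}d\le d/R$$
for a suitable absolute $J$.

The $t_i$ do not depend on $m$, so $c^*$ is a single change of normalization, of size at most $R^Cd$. Apply its inverse to the polymer. The windows required by $\mathcal H(Km_0,R^{1+1/D})$ are smaller than $r(k)$ by the factor $R^{(1-A)/D}$, which absorbs the dilation.

The new distance is at most $d/R$ for $k\ge\sqrt K\,m_0$. For smaller $k$ it is at most $d(m_0/k)^{1/10}+R^Cd$. When $A$ is large, both bounds are below $(d/R)(Km_0/k)^{1/10}$. Finally, Lemma 2.5 gives $\mathcal E(k)$ in the new normalization. ∎

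#### 2.2.6. The initial scale

*Proof of Lemma 2.3 in case I.* Fix $k$, large in terms of $R$, and let $N\to\infty$. The path entropy is $O(k\log N)=o(a)$. By Donsker's theorem, the clipped and unclipped kernels both converge to $\mathcal B_k$, uniformly on compacts.

To get uniform integrability, round the jump columns to multiples of $L$ and take a union bound. A stretch of $L$ clipped weights contributes at most $\exp(Ck^{-2/3})$ to an exponential moment of fixed order. The centering contributes $\exp(-ck^{-1/3})$. Hence $e^\Xi$ and $e^\Theta$ are bounded in $L^2$ as $N\to\infty$, and their expectations converge to those for $\mathcal B_k$.

These are bounded by an absolute constant, by (F2), (F3) and chaining. For large $m_0$, (F2) and anticoncentration give the bound on $\Delta$. ∎

*Proof of Lemma 2.3 in cases II and III.* Let $\mathcal Z_T(x,y)$ be the fundamental solution of $\partial_t\mathcal Z=\frac12\partial_y^2\mathcal Z+\mathcal Z\dot W$. Wu [Wu1] proved that
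$$(T/2)^{-1/3}\big[\log\mathcal Z_T(2^{1/3}T^{2/3}x,\,2^{1/3}T^{2/3}y)+T/24\big]\longrightarrow\mathcal L_1(x,y)\tag{2.15}$$
in law, uniformly on compacts. After adding $(x-y)^2$, the left side is stationary. Its values and its diffusively scaled increments have superexponential tails, uniformly in large $T$ [CG, CGH]. So its variables $\Xi$ and $\Theta$ have bounded exponential moments. We transfer these facts by a quantitative form of the chaos expansion of [AKQ].

*One block.* Use the weights $\omega$. Measure time in units of $m_c$ rows, and space in units of $\sqrt{L(1+L)m_c}$ columns. A bar denotes division by the mean. Take a block of duration in $[1,2]$, and any probability measure $\nu$ on pairs of endpoints in $[-N^\eta,N^\eta]$. Put $X=\int\bar Z\,d\nu$ and $\mathcal X=\int\bar{\mathcal Z}\,d\nu$. We claim that both have bounded moments of orders $\pm2$, and that their laws are within $N^{-c\eta}$ in the Prokhorov distance.

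Fix the endpoints $z_0$ and $z_{j+1}$. The coefficient of $\prod_{i=1}^j(\omega_{z_i}-1)$ in $\bar Z$ is
$$\prod_{i=0}^jG(z_{i+1}-z_i)\Big/G(z_{j+1}-z_0),$$
where $G$ is the Green function of the walk. We may tilt the walk so that its mean direction joins the endpoints. This changes $L$ by a factor $1+O(N^\eta m_c^{-1/2})$. For a displacement of $t$ rows, Stirling's formula gives
$$\max G\le C(1+t)^{-1/2},\qquad\varsigma^2\sum G^2\le C\big(m_c(1+t)\big)^{-1/2}.$$
It also shows that $G/(1+L)$ is the Gaussian density, up to relative error $O(t^{-1/4})$ in both $\ell^2$ and $\ell^\infty$.

Use the maximum bound for the longest gap, and sum over the other gaps. The $j$th chaos then has variance at most $C^j/\sqrt{j!}$. Terms with a gap shorter than $\sqrt{m_c}$ rows contribute at most $C^jm_c^{-1/4}$. By the choice of $m_c$, the remaining kernel is within $C^jm_c^{-c}$ of the $j$th kernel of $\bar{\mathcal Z}$ in $L^2$.

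Suppose the weights are $1+\varsigma\mathsf g_z$, where $\mathsf g_z$ is the normalized white noise mass of the cell of $z$. Then the preceding bounds and Minkowski's inequality give $\|X-\mathcal X\|_2\le m_c^{-c}$.

Now exchange these weights for the $\omega_z$ one at a time. Outside a negligible event, all weights are $1+O(N^{-\eta})$, and $0\le\partial_zX\le2X$. The total Taylor remainder for a test function $\varphi$ is therefore at most
$$CN^{-\eta}\sup_xx|\varphi'''(x)|\cdot\varsigma^2\sum_z\mathbb E(\partial_zX)^2.$$
The last factor is bounded, by the chaos estimate. This proves the closeness in law.

For the negative moment, a second-order expansion shows that $\mathbb EX^{-2}$ increases when a weight is replaced by a mean-one lognormal of variance $2\varsigma^2$. For lognormal weights we use Talagrand's argument, as in [MF]. The function $\log X$ is convex in the Gaussians. By the chaos estimate and the Paley–Zygmund inequality, the event $\{X\ge1/2,\ |\nabla\log X|\le C\}$ has probability at least $c$. Gaussian concentration then gives $\log X$ a sub-Gaussian lower tail. The bound for $\mathcal X$ follows by Fatou's lemma and Jensen's inequality. This proves the claim.

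*Many blocks.* Let $N^{\eta'/3}\le T\le N^{\eta'}$. Restrict the positions between unit blocks to $[-N^\eta,N^\eta]$. The discarded paths have mean mass at most $\exp(-N^\eta)$, even with the tilts appearing in $\Xi$. This is negligible, because the negative moments above bound those of the restricted partition function by $\exp(C_RT)$.

On this window the discrete and continuous mean kernels of a unit block have ratio $1+O(N^{3\eta}m_c^{-1/2})$. Exchange the unit blocks one at a time, and apply the claim conditionally on the others. For any boundary data, the two log-partition functions are within $o(1)$ in law. Their moments of each order in $[-1,1]$ have ratio $\exp(O(TN^{-c\eta}))=1+o(1)$.

Sums and suprema over endpoints differ by $O(\log N)=o(T^{1/3})$. So (2.15) gives the required closeness to $\mathcal L$ for the clipped model. Moments of order $\pm(T/2)^{-1/3}$ bound $\mathbb Ee^\Xi$, and also $\mathbb Ee^{-M(x,y)}$ for fixed endpoints.

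A union bound gives $\mathbb Ee^\Theta\le N^C$ at $T=N^{\eta'/2}$. Iterating the estimate (2.5) through the higher scales improves this to $C_0$. Finally, (2.3) and (2.4) show that removing the clipping changes the kernel on compacts by $o(1)$ in probability. ∎

#### 2.2.7. Conclusion

Start from Lemma 2.3 with a large $R_0$, and apply Lemma 2.4 repeatedly. The hypothesis $\mathcal H(m_0,R)$ becomes weaker when $R$ decreases. So we may set
$$m_{j+1}=K_jm_j,\qquad d_{j+1}=\max\big(d_j/R_j,\ \bar s_{m_{j+1}}^{1/60}\big),\qquad R_j=d_j^{-1/D},\qquad K_j=R_j^A.$$
By (2.3), the condition on $s_k$ holds at each step. Stop at the first step whose conclusion covers the scale $m$. There are $O(\log N)$ steps, and
$$\sum_j\sqrt{d_j}\le C\sqrt{d_0}+C\big(\epsilon\,t^{(5-p)/3}\big)^{1/120}+o(1).$$
This is as small as we like, by the choice of $R_0$ and, if $\epsilon>0$, of $t$. The sum bounds the total change of $\log a$ and $\log b$, which proves (a). The conclusion of the last step gives (b).

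Apply (2.4) at scale $m$. The $\xi_i$ have small mean and variance, so $\sup_j(\sum_{|i|\le j}\xi_i-j)$ has bounded mean. This proves the first part of (c). By superadditivity, it also bounds the limit in (c) from below.

For the upper bound, classify paths through $k$ consecutive blocks by their starting cell and their range $j_l$ in each block $l$. The cells within these ranges form a connected set of size at most $\sum_l(2j_l+5)$.

The variables $\xi$ are dominated by an i.i.d. field with $\int_0^\infty\mathbb P(\xi>x)^{1/2}dx\le Cs_m^{1/q}$. By Martin's theorem [Ma], the largest sum of such a field over connected sets of size $i$ containing the origin is almost surely, for large $i$, at most $Ci$ times this integral. Here that is less than $i$.

By (2.4), $\exp M_{(0,km]}(0,0)$ is therefore eventually at most
$$\sum_{\text{classes}}\exp\sum_{l\le k}(\Gamma_l-3j_l+C).$$
This sum has expectation at most $C^k$. The Borel–Cantelli lemma and Kingman's theorem bound the limit in (c) from above. This completes the proof of Proposition 1.5. ∎
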